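# Predictability, redundancy and compression

Claude

*Autonomous unpublished manuscript*

To keep everything that $N$ observations say about the future, a memory needs at least $I_{\rm pred}(N)$ bits, the predictive information. We ask how much a memory of about this size can actually keep when $I_{\rm pred}$ diverges with an exponent $0\le\alpha<1$, where $\alpha=0$ includes logarithmic growth. For exchangeable data, that is, for learning from independent samples, one draw from the posterior costs $I_{\rm pred}$ bits and asymptotically keeps at least the fraction $1-\alpha$. For every $\alpha>0$ there is a learning problem in which no more can be kept, even with $N/(\log N)^3$ bits. For general stationary processes the guarantee depends on a second number, the overlap $r$ between what a segment says about its future and what it says about its past. If $r>0$, a memory of size $O(I_{\rm pred})$ can keep any fraction below $(1+r^{1/(1-\alpha)})^{1-\alpha}-1$. If $r=0$, there are mixing processes for which it keeps a vanishing fraction. The formula is optimal for $\alpha=0$, for $r=1$, and to leading order as $r\to0$. Elsewhere our upper and lower bounds do not meet. The examples proving optimality have countable alphabets and finite entropy.

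## 1 Introduction

A system that predicts must remember something about its past. Bialek, Nemenman and Tishby (2001) showed that, in one sense, very little is worth remembering. The entropy of $N$ successive observations typically grows in proportion to $N$, but their information about the future, $I_{\rm pred}(N)$, grows more slowly. It is logarithmic when there are finitely many parameters to learn, and can grow as $N^\alpha$ in nonparametric problems. These authors proposed the divergence of $I_{\rm pred}$ as a measure of complexity, and closed by asking whether the predictive bits can be separated from the others.

For a given process, this separation is an instance of the information bottleneck (Tishby, Pereira and Bialek 1999), and it has been worked out in particular models. We raise a question that seems not to have been asked: what does the growth of $I_{\rm pred}$ guarantee by itself? Given a memory of $I_{\rm pred}(N)$ bits, or a fixed multiple of this, what fraction of the predictive information can we be sure of putting into it? For a single pair of random variables there is no guarantee at all. But a time series supplies one pair for each $N$, and the relations among these pairs are restrictive.

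Our first result is that *for learning from independent samples, the fraction that can be guaranteed is exactly $1-\alpha$*. The method is to keep one model drawn from the posterior, and the loss is at most $N$ times the learning curve. We assume nothing about smoothness, dimension or sufficient statistics. In the logarithmic class the separation is therefore always asymptotically perfect. In the power-law class the remaining fraction $\alpha$ can be out of reach until the memory is almost as large as the raw record.

For a general stationary process the exponent alone guarantees nothing. A segment of data gives equal amounts of information about its past and its future, and what matters is whether these are the same bits. Our second result is that *a positive fraction is guaranteed precisely when prediction and postdiction overlap by a positive fraction*. When the overlap is complete, the sharp guarantee is $2^{1-\alpha}-1$.

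We begin with two examples and then develop the general arguments. Earlier work, including the sources of our methods, is discussed in Section 6.

## 2 Two simple observations

Consider first a smooth learning problem. The parameters $\theta_1,\theta_2,\ldots$ are independent centered Gaussians with variances $\mu^{-1/\alpha}$, $\mu=1,2,\ldots$, where $0<\alpha<1$. Each sample reports every parameter in independent Gaussian noise of unit variance. The data $X$, consisting of $N$ samples, then carry
$$I_{\rm pred}(N)=\tfrac12\sum_\mu\log(1+s_\mu)\sim{\rm const}\cdot N^\alpha,\qquad s_\mu=N\mu^{-1/\alpha}.$$

Suppose that we discard the data and keep only $W_k$, a set of $k$ independent draws from the posterior. In each coordinate a draw is the posterior mean plus independent noise, with signal-to-noise ratio $s_\mu$. Hence $I(W_k;X)=I_{\rm pred}(kN)$. Given the data, the true $\theta$ behaves like one more draw, so
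$$I(W_k;\theta)=I(W_k;X)+I(\theta;X)-I(W_k,\theta;X)=I_{\rm pred}(kN)+I_{\rm pred}(N)-I_{\rm pred}((k+1)N).\tag{1}$$
The fraction retained tends to $1+k^\alpha-(k+1)^\alpha$, which approaches one as $k$ grows. Here nearly all the predictive information can be extracted at a cost proportional to $I_{\rm pred}$.

Now let the unknown parameter be a uniformly random word of $L$ bits, the *key*. Each sample is a list of $\ell$ words, with $\log\ell\ll L$. The key occupies a uniformly random slot, and the other slots hold independent uniform decoys. We say that the list *hides* the key.

One list gives at least $L-\log\ell$ bits about the key. But we cannot tell which word matters, and we shall see that a memory of $R$ bits captures at most $R/\ell$ bits about it. A second list adds almost no information, yet it changes the problem completely. With high probability the key is the only word common to both lists, and $L$ bits suffice to store it.

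This suggests that information can be extracted once it is present redundantly. The rest of the paper makes this precise, and shows how much redundancy is forced by the slow growth of $I_{\rm pred}$.

## 3 Fundamentals

Let $(x_n)_{n\in\mathbb Z}$ be a stationary process on a countable alphabet, with $H(x_0)<\infty$. Logarithms are to base two. We divide time into the observed segment, its future and its earlier history:
$$X=(x_{-N+1},\ldots,x_0),\qquad Y=(x_1,x_2,\ldots),\qquad X^-=(\ldots,x_{-N-1},x_{-N}).$$
If ${\cal S}_0$ is the entropy rate, the chain rule gives $H(X|Y)=H(X|X^-)=N{\cal S}_0$. Thus
$$I_{\rm pred}(N)=I(X;Y)=I(X;X^-)=H(X)-N{\cal S}_0 .\tag{2}$$
This function is nondecreasing and concave. Its increments $\Lambda(N)=I_{\rm pred}(N+1)-I_{\rm pred}(N)$ form the learning curve.

We say that the process has *exponent* $\alpha\in[0,1)$ if $I_{\rm pred}(N)\to\infty$ and $I_{\rm pred}(\lfloor uN\rfloor)/I_{\rm pred}(N)\to u^\alpha$ for every $u>0$. In that case
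$$\limsup_{N\to\infty}\frac{N\Lambda(N-1)}{I_{\rm pred}(N)}\le\alpha .\tag{3}$$
Indeed, for $u<1$, concavity bounds $\Lambda(N-1)$ by the slope of the chord from $\lfloor uN\rfloor$ to $N$. This bounds the upper limit by $(1-u^\alpha)/(1-u)$, and we let $u\to1$.

A *summary* is a variable $W$ generated from $X$ and from randomness independent of everything else. Its *cost* is $I(W;X)$. The best that can be done at cost $R$ is the bottleneck curve
$$J_N(R)=\sup\{I(W;Y):\ I(W;X)\le R\}\le\min\{R,I_{\rm pred}(N)\}.\tag{4}$$
We define the *extractable fraction* as
$$\phi=\lim_{C\to\infty}\ \liminf_{N\to\infty}\frac{J_N(C\,I_{\rm pred}(N))}{I_{\rm pred}(N)}.\tag{5}$$

Our negative results allow a much larger memory:
$$\bar\phi=\limsup_{N\to\infty}\frac{J_N(R_N)}{I_{\rm pred}(N)},\qquad R_N=\begin{cases}N/(\log N)^3,&\alpha>0,\\ 2^{\sqrt{\log N}},&\alpha=0.\end{cases}\tag{6}$$
In all our examples $R_N/I_{\rm pred}(N)\to\infty$, so $\phi\le\bar\phi$. For comparison, the entire record costs $O(N)$ bits.

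It makes no asymptotic difference if we charge for the entropy of the summary instead. The entropy is at least the cost, so upper bounds carry over. In the other direction we use the strong functional representation lemma (Li and El Gamal 2018). It states that a channel with $I(W;X)=R$ can be realized as $W=g(X,U)$, with $U$ independent of $X$ and $H(W|U)\le R+\log(R+1)+4$.

Taking $U$ independent of $(X,Y)$, we have $I(W;Y|U)\ge I(W;Y)$. By Carathéodory's theorem, a mixture of three values of $U$ reproduces both averages $H(W|U)$ and $I(W;Y|U)$. Recording which value was used gives a summary of entropy at most $R+\log(R+1)+6$ that is at least as predictive as $W$.

## 4 Learning and compression

### 4.1 Redundant information can be extracted

Divide $X$ into blocks $B_1,\ldots,B_m$, and let $B_{-i}$ denote all blocks except $B_i$. For any variable $V$ define
$$D(V)=H(X|V)-\sum_iH(B_i|B_{-i},V),\qquad I_{\rm red}(V)=I(X;V)-\sum_iI(B_i;V|B_{-i}).\tag{7}$$

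The first quantity is Han's (1978) dual total correlation, conditioned on $V$. It is nonnegative because $H(X|V)=\sum_iH(B_i|B_1,\ldots,B_{i-1},V)$. It vanishes if the blocks are independent given $V$, and for two blocks it equals $I(B_1;B_2|V)$. The second quantity is the information about $V$, less what we would lose by erasing each block in turn.

A *replica* of the future is a draw from the conditional distribution of $Y$ given $X$. Let $W_k=(Y_1,\ldots,Y_k)$ consist of $k$ replicas, drawn independently given $X$.

**Lemma 1.** *If $W$ and $V$ are independent given $X$, then*
$$I(W;V)\ge I_{\rm red}(V)-D(W)+D(W,V).\tag{8}$$
*Moreover, $W_k$ costs at most $kI_{\rm pred}(N)$, and*
$$I(W_k;Y)\ge I_{\rm red}(Y)-\frac1kD(Y).\tag{9}$$

*Proof.* All terms are finite because $H(X)<\infty$. From the definition,
$$D(W)-D(W,V)=I(X;V|W)-\sum_iI(B_i;V|B_{-i},W).$$
Since $I(W;V|X)=0$, the chain rule gives
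$$I(X;V|W)=I(X;V)-I(W;V),$$
$$I(B_i;V|B_{-i},W)=I(B_i;V|B_{-i})-I(W;V|B_{-i})\le I(B_i;V|B_{-i}).$$
Substituting proves (8).

The triple $(X,W_j,Y)$ has the same distribution as $(X,W_j,Y_{j+1})$. One more replica therefore adds $I(X;Y|W_j)\le I(X;Y)$ to the cost, which proves the cost bound. For the same reason $D(W_j,Y)=D(W_{j+1})$ and $D(W_1)=D(Y)$. Apply (8) with $W=W_j$ and $V=Y$, and sum over $j=1,\ldots,k$:
$$k\,I(W_k;Y)\ge\sum_{j=1}^kI(W_j;Y)\ge kI_{\rm red}(Y)-D(Y)+D(W_{k+1}).$$
The last term is nonnegative, and (9) follows. ∎

### 4.2 Learning a distribution

Suppose that the process is exchangeable. By de Finetti's theorem, the samples are drawn independently from a distribution $Q$ which is itself random. The future determines $Q$ by the law of large numbers, so $I_{\rm pred}(N)=I(X;Q)$.

Let $W$ be one draw from the posterior of $Q$, and take each sample as a block. The pair $(X,W)$ has the same distribution as $(X,Q)$. Hence the cost of $W$ is exactly $I_{\rm pred}(N)$, and $D(W)=0$. Equation (8) then gives $I(W;Y)\ge I_{\rm red}(Y)$.

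By exchangeability, erasing any one sample has the same effect as erasing the oldest. Each of the $N$ terms subtracted in $I_{\rm red}(Y)$ therefore equals $\Lambda(N-1)$. Together with (3), this proves the following.

**Theorem 1.** *For every exchangeable process and every $N\ge1$, one draw $W$ from the posterior satisfies*
$$I(W;X)=I_{\rm pred}(N),\qquad I(W;Y)\ge I_{\rm pred}(N)-N\Lambda(N-1).\tag{10}$$
*If the process has exponent $\alpha$, then $I(W;Y)\ge(1-\alpha-o(1))\,I_{\rm pred}(N)$.*

On a graph of $I_{\rm pred}$, the guaranteed amount is the intercept of the tangent line at $N$.

When $\alpha=0$ the theorem determines the whole bottleneck curve. Reporting $W$ with probability $c\le1$, and a blank otherwise, multiplies both informations by $c$. So for every $c\ge0$ the ratio $J_N(cI_{\rm pred})/I_{\rm pred}$ tends to $\min(c,1)$, the limit allowed by (4).

The same draw serves for a finite horizon. Write ${\cal I}(N,M)=I(X;x_1,\ldots,x_M)$. Taking $V=(x_1,\ldots,x_M)$ in (8) gives
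$$I(W;x_1,\ldots,x_M)\ge{\cal I}(N,M)-N\,[{\cal I}(N,M)-{\cal I}(N-1,M)].\tag{11}$$

### 4.3 Hiding predictive information

To show that Theorem 1 cannot be improved we need a bound on all summaries, and for this we return to the lists. Hiding a uniform key in a list gives the same joint distribution as the following procedure: draw a uniform list, draw an independent slot, and call the word in that slot the key. In this second description the data say nothing about the slot.

**Lemma 2.** *Suppose there is a variable $E$ such that the following hold conditionally on $E$.*

1. *$X$ contains finitely many designated lists $Z=(Z_1,\ldots,Z_n)$. Each has at least $\ell$ words of a common length, and all words are independent and uniform.*
2. *There are slots $\sigma_1,\ldots,\sigma_n$, uniform in their lists, independent of each other and of $X$.*
3. *$X$ and $Y$ are independent given the selected words $v=(Z_i(\sigma_i))_{i\le n}$.*

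*Then*
$$J_N(R)\le I(E;Y)+R/\ell .\tag{12}$$

*Proof.* Let $W$ be a summary, and work conditionally on a value of $E$. Number all the words $z_1,z_2,\ldots$, and put $c_a=I(W;z_a|z_1,\ldots,z_{a-1})$, so that $\sum_ac_a=I(W;Z)$.

The words are independent, so conditioning on fewer of them can only decrease the information between $W$ and $z_a$. By the chain rule, $I(W;(z_a)_{a\in T})\le\sum_{a\in T}c_a$ for every fixed set $T$.

The slots are independent of $(W,Z)$ and select each word with probability at most $1/\ell$. They are also independent of $v$, which is uniform whatever the slots are. Therefore
$$I(W;v)\le I(W;v|\sigma)\le I(W;Z)/\ell .$$
Now average over $E$. By the third assumption,
$$I(W;Y|E)\le I(W;v|E)\le I(W;X|E)/\ell\le I(W;X)/\ell ,$$
where the last step uses $I(W;E|X)=0$. Finally, $I(W;Y)\le I(E;Y)+I(W;Y|E)$. ∎

### 4.4 Learning by sudden transitions

We now build a power law out of many small problems, each of which is solved abruptly. Fix $0<\alpha<1$. For each $j\ge2$, let $\theta_j$ be an independent uniform polynomial of degree less than $j$ over the field with $2^j$ elements. Its entropy is $j^2$ bits, and its values at any $j$ distinct points are independent and uniform. Put
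$$p_j=j^{1-3/\alpha},\qquad \ell_j=\big\lceil j^{3/\alpha-3}/(\log j)^2\big\rceil .\tag{13}$$

A sample has *type* $j$ with probability $p_j$, and is blank with the remaining probability. This is possible because $\sum_jp_j<\sum_{j\ge2}j^{-2}<1$. A sample of type $j$ reports $j$, a uniform point $a$ of the field, and a list of $\ell_j$ field elements hiding $\theta_j(a)$. Samples are independent given the polynomials. Their entropy is finite, because the type has finite entropy and $\sum_jp_j\,j(1+\ell_j)<\infty$.

Let ${\cal L}$ record the types and points of the $N$ samples. It is independent of the polynomials and of the future. Let $n_j$ count the samples of type $j$. With $j_0=N^{\alpha/3}$, its mean is
$$\mu_j=Np_j=j\,(j_0/j)^{3/\alpha}.$$
Roughly, the polynomials with $j<j_0$ have been learned and the others have not.

*The predictive information.* We have $I_{\rm pred}(N)=I(X;\theta|{\cal L})$, and given ${\cal L}$ the types contribute independently. Type $j$ contributes at most $j\min(n_j,j)$, which bounds the entropy of the hidden values. If its points are distinct, it contributes at least $(j-\log\ell_j)\min(n_j,j)$. This is because $\min(n_j,j)$ of the hidden values are independent and uniform, and each list narrows its value to at most $\ell_j$ candidates.

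By Jensen's inequality, $I_{\rm pred}(N)\le\sum_jj\min(\mu_j,j)$. For a matching lower bound, restrict to $\delta j_0\le j\le j_0/\delta$, where $\mu_j$ is of order $j$. Uniformly in this range, $n_j/\mu_j\to1$ in probability, the chance of a repeated point is at most $\mu_j^22^{-j}\to0$, and $\log\ell_j=o(j)$. The omitted terms make up a fraction of the sum that vanishes with $\delta$. Hence
$$I_{\rm pred}(N)\sim\sum_jj^2\min\{1,(j_0/j)^{3/\alpha}\}\sim j_0^3\left[\frac13+\frac{1}{3/\alpha-3}\right]=\frac{N^\alpha}{3(1-\alpha)}.\tag{14}$$

*The extractable part.* Fix $\epsilon>0$. Call type $j$ *open* if $j\le(1+\epsilon)j_0$, or $n_j>j$, or one of its points is repeated. Call it *closed* otherwise. Let $E$ consist of ${\cal L}$ and the polynomials of the open types.

Given $E$, the values hidden in the lists of closed types are independent and uniform. These lists therefore satisfy the first two assumptions of Lemma 2. Once their hidden values are also given, the only randomness left in $X$ lies in slots and decoys, so the third assumption holds. For large $N$ every closed type has $\ell_j\ge N^{1-\alpha}/(\log N)^2$. Thus $R_N/\ell\le N^\alpha/\log N$.

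Since ${\cal L}$ is independent of $Y$, the information $I(E;Y)$ is at most the expected sum of $j^2$ over open types. For $j>(1+\epsilon)j_0$ we have $\mu_j\le j/(1+\epsilon)$. By the Chernoff bound, such a type is open with probability at most $e^{-c_\epsilon j}+j^22^{-j}$, where $c_\epsilon>0$. These types contribute a bounded amount in total, and Lemma 2 gives
$$J_N(R_N)\le\tfrac13(1+\epsilon)^3N^\alpha+o(N^\alpha).$$
Letting $\epsilon\to0$, and comparing with (14) and Theorem 1, we obtain the following.

**Theorem 2.** *For every $0<\alpha<1$ there is an exchangeable process, with a countable alphabet, finite entropy per sample and $I_{\rm pred}(N)\sim{\rm const}\cdot N^\alpha$, for which*
$$\frac{J_N(R)}{I_{\rm pred}(N)}\longrightarrow1-\alpha\qquad\text{uniformly for }\ I_{\rm pred}(N)\le R\le\frac{N}{(\log N)^3}.$$

For this process a single posterior draw is asymptotically optimal throughout the range. The Gaussian problem of Section 2 has the same exponent, but has $\phi=1$. An infinite alphabet is unavoidable here, since for a finite alphabet the symbol counts are sufficient and $I_{\rm pred}=O(\log N)$.

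## 5 Beyond independent samples

### 5.1 General considerations

In a general stationary process, erasing a sample from the middle of the record is different from erasing the oldest one. We need a substitute for that symmetry. Define
$$I_{\rm both}(N)=I(X;X^-,Y),\qquad r=\liminf_{N\to\infty}\frac{2I_{\rm pred}(N)-I_{\rm both}(N)}{I_{\rm pred}(N)}.\tag{15}$$
We call $r$ the *overlap*. By (2), the numerator is the sum of the predictive and postdictive informations, less the information about both directions together. Always $r\le1$.

Bialek, Nemenman and Tishby (2001) noted that in some cases these three informations agree, which is the case $r=1$. This happens, for example, if the observations are independent given parameters that the future determines.

Split $X$ into an older block $A$ of length $a$ and a recent block $B$ of length $b=N-a$. For two blocks,
$$I_{\rm red}(Y)=I(A;Y)+I(B;Y)-I(X;Y),\qquad D(Y)=I(A;B|Y).$$
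The future of $B$ is $Y$, and the future of $A$ is $(B,Y)$. Therefore
$$I(B;Y)=I_{\rm pred}(b),\qquad I(A;Y)=I_{\rm pred}(a)-D(Y).$$
The block $A$ is part of the history of $B$, so
$$D(Y)\le I(X^-,A;B|Y)=I_{\rm both}(b)-I_{\rm pred}(b).$$
Inserting these relations in (9) gives, for every stationary process,
$$J_N(kI_{\rm pred}(N))\ge I_{\rm pred}(a)+I_{\rm pred}(b)-I_{\rm pred}(N)-\Big(1+\frac1k\Big)\big[I_{\rm both}(b)-I_{\rm pred}(b)\big].\tag{16}$$

Suppose that the exponent is $\alpha$ and that $r>0$. Take $b=\lfloor uN\rfloor$ with $0<u<1$. After division by $I_{\rm pred}(N)$, the lower limit of the right side is at least
$$(1-u)^\alpha+\Big(r-\frac{1-r}{k}\Big)u^\alpha-1 .$$
Choose $u=q/(1+q)$ with $q=r^{1/(1-\alpha)}$. Then $rq^\alpha=q$, and so $(1-u)^\alpha+ru^\alpha=(1+q)^{1-\alpha}$. Letting $k\to\infty$ proves the following.

**Theorem 3.** *Every stationary process with exponent $\alpha\in[0,1)$ and overlap $r>0$ has*
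$$\phi\ge\left(1+r^{1/(1-\alpha)}\right)^{1-\alpha}-1 .\tag{17}$$
*If $r=1$, a single replica, at cost $I_{\rm pred}(N)$, retains at least the fraction $2^{1-\alpha}-1-o(1)$.*

The lower bounds on $J_N$ in (10) and (16) extend to data in any standard Borel space, provided the informations appearing in them are finite. To see this, quantize every observation by the same finite partition, which preserves stationarity and exchangeability. A summary of the quantized past is a summary of the original past, has the same cost, and says at least as much about the original future. At fixed $N$, each information converges from below as the partitions are refined to generate the Borel sets.

### 5.2 A family of examples

We next construct processes in which a key is announced a few times, hidden in lists, and then abandoned. Fix $0\le\alpha<1$ and $c>0$. For each integer *scale* $t$, choose $m=m(t)\ge1$ integer *gaps* $g_1,\ldots,g_m$ between $1$ and $t$, with $m=O(\log t)$. Put
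$$w_t=\frac{c\,t^{\alpha-2}}{m},\qquad L_t=\lceil(\log t)^2\rceil,\qquad \ell_t=\Big\lceil\frac{t^{1-\alpha}}{(\log t)^2}\Big\rceil,\qquad\pi_t=\frac{w_t}{L_t}.\tag{18}$$
We use only scales $t\ge t_0$, where $t_0\ge2$ is large enough that $\pi_t\le1$.

A *cluster* is a pair $(t,s)$ with $s\in\mathbb Z$. Its *sites* are the times $s,\ s+g_1,\ \ldots,\ s+g_1+\cdots+g_m$. Clusters are independent, and each is *active* with probability $\pi_t$. An active cluster draws a uniform key of $L_t$ bits. At each of its sites it posts a list of $\ell_t$ words hiding this key, with a fresh slot and fresh decoys.

The observation $x_n$ consists of all lists posted at time $n$. Each is tagged with its scale and with the position of the site within its cluster. Almost surely there are finitely many, since $\sum_t(m+1)\pi_t<\infty$. The process is a shift-invariant function of an i.i.d. sequence, so it is stationary and mixing.

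Write $h$ for the binary entropy. Then $h(\pi_t)=O(\pi_t\log t)=o(w_t)$, and
$$H(x_0)\le\sum_t(m+1)\,[h(\pi_t)+w_t\ell_t]<\infty .$$

*Information within one cluster.* Take two disjoint nonempty sets of its sites. Each set reveals whether the cluster is active. If it is active, the two sets of lists share at most $L_t$ bits, because they are independent given the key. They share at least $L_t-2\log\ell_t$ bits, because one list leaves at most $\log\ell_t$ bits of uncertainty about the key. Their mutual information is thus $w_t(1+o(1))$ as $t\to\infty$, uniformly in the choice of sets. Informations add over clusters, so it remains to count clusters.

*Counting.* Fix the scale $t$.

- A cluster has sites in both $X$ and $Y$ when, for some $i$, its $i$th gap starts at a time $-d$ with $0\le d<\min(N,g_i)$. There are $\sum_i\min(N,g_i)$ such clusters.
- Such a cluster has a second site in $X$ when $i\ge2$ and $d+g_{i-1}<N$. For each $i\ge2$ this allows $\min(N,g_{i-1}+g_i)-\min(N,g_{i-1})$ values of $d$.
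- A cluster meets $X$ and $X^-$ but not $Y$ when its last site is in $X$ and its first site is before $X$. There are $\min(N,g_1+\cdots+g_m)$ such clusters.

Let $F(N)=N^\alpha/[\alpha(1-\alpha)]$ for $\alpha>0$, and $F(N)=\ln N$ for $\alpha=0$. Comparison with an integral shows that, for fixed $\tau>0$,
$$\sum_tt^{\alpha-2}\min(N,\tau t+O(1))\sim\tau^{1-\alpha}F(N).\tag{19}$$
Each fixed scale contributes a bounded amount, so the factors $1+o(1)$ produce errors $o(F)$. We obtain
$$I_{\rm pred}(N)=\sum_tw_t\sum_{i=1}^m\min(N,g_i)+o(F),\tag{20}$$
$$I_{\rm both}(N)-I_{\rm pred}(N)=\sum_tw_t\min(N,g_1+\cdots+g_m)+o(F).\tag{21}$$

*The extractable part.* Fix $0<\epsilon<1$. Put $T=\epsilon N$ if $\alpha>0$, and $T=N^\epsilon$ if $\alpha=0$. Among the clusters meeting both $X$ and $Y$, call one *closed* if $t\ge T$ and it has exactly one site in $X$. Call the others *open*. Let $E$ record which of all these clusters are active, together with the keys of the active open ones.

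Given $E$, the lists in $X$ posted by closed clusters hide independent uniform keys. These keys affect nothing else in $X$. When they too are given, $X$ and $Y$ are independent. Lemma 2 therefore applies, with $\ell\ge T^{1-\alpha}/(\log T)^2$ for large $N$, and so $R_N/\ell=o(F)$.

We bound $I(E;Y)$ by $H(E)$. The activity variables contribute $o(F)$, because $h(\pi_t)=o(w_t)$. Each open cluster contributes a further $w_t$. Those with $t<T$ contribute at most $c\sum_{t<T}t^{\alpha-1}$ in total, which is $O(\epsilon^\alpha F)$ for $\alpha>0$ and $O(\epsilon F)$ for $\alpha=0$. The remaining open clusters have at least two sites in $X$. Letting $\epsilon\to0$,
$$J_N(R_N)\le\sum_tw_t\sum_{i=2}^m\big[\min(N,g_{i-1}+g_i)-\min(N,g_{i-1})\big]+o(F).\tag{22}$$

### 5.3 The worst case

Three choices of gaps give what we need. Write $p=1-\alpha$.

**Two announcements.** Take $m=1$ and $g_1=t$. Equations (19)–(22) give $I_{\rm pred}\sim cF$, $I_{\rm both}\sim2cF$ and $J_N(R_N)=o(F)$. Thus $r=0$ and $\bar\phi=0$, for every exponent. The second announcement would identify the key, but by then the key has no further use.

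**Many announcements.** Let $\alpha>0$, and take $m=\lceil\log t\rceil$ with all $g_i=t$. Again $I_{\rm pred}\sim cF$. The sum in (21) is $c\sum_tt^{\alpha-2}\min(N/m,t)$. For any fixed $M$ we have $m\ge M$ at all but finitely many scales, so this sum is at most $(cM^{-\alpha}+o(1))F$. Hence $r=1$. The sum in (22) is at most
$$c\sum_tt^{\alpha-2}[\min(N,2t)-\min(N,t)]\sim c\,(2^p-1)F,$$
so $\bar\phi\le2^p-1$.

For $\alpha=0$ we use instead a coin of uniformly distributed bias. It has the classical behavior $I_{\rm pred}\sim\frac12\log N$, with $r=1$ and trivially $\bar\phi\le1=2^p-1$.

**Three announcements.** Let $\alpha>0$, and take $m=2$, $g_1=t$ and $g_2=\lceil qt\rceil$, with $0<q\le1$. The same equations give
$$r=\frac{1+q^p-(1+q)^p}{1+q^p},\qquad\bar\phi\le\frac{(1+q)^p-1}{1+q^p}.$$
Here $r$ is positive and continuous in $q$. As $q\to0$ we have $r\sim q^p$, while the bound on $\bar\phi$ is asymptotic to $pq$. All small positive overlaps therefore occur, with $\bar\phi\le(p+o(1))\,r^{1/p}$.

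Finally, we can observe two independent processes side by side. Both $I_{\rm pred}$ and $I_{\rm both}$ add, and the bottleneck curve of the pair is at most the sum of the two curves. To check the last claim, mark the second process with primes and write
$$I(W;Y,Y')=I(W;Y)+I(W,Y;Y').$$
By independence, $W$ is a summary of $X$ and $(W,Y)$ is a summary of $X'$. Neither costs more than $I(W;X,X')$. For the second this follows from $I(W,Y;X')=I(W;X'|Y)\le I(W;X,X'|Y)\le I(W;X,X')$.

Now combine the process of overlap one with the process of overlap zero. Choose $c$ in the latter so that the former carries a fraction $r$ of the predictive information. The pair then has overlap $r$ and $\bar\phi\le r(2^p-1)$. With Theorem 3, this proves the following.

**Theorem 4.** *For $0\le\alpha<1$ and $0\le r\le1$, let $\Phi(\alpha,r)$ be the infimum of $\phi$ over stationary processes, on countable alphabets and with finite entropy, that have exponent $\alpha$ and overlap at least $r$. Then*
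$$\left(1+r^{1/(1-\alpha)}\right)^{1-\alpha}-1\ \le\ \Phi(\alpha,r)\ \le\ r\,(2^{1-\alpha}-1).\tag{23}$$
*In particular, $\Phi(\alpha,r)>0$ if and only if $r>0$, and*
$$\Phi(0,r)=r,\qquad\Phi(\alpha,1)=2^{1-\alpha}-1 .$$
*For fixed $\alpha$,*
$$\Phi(\alpha,r)\sim(1-\alpha)\,r^{1/(1-\alpha)}\qquad\text{as }r\to0 .$$
*The examples giving the upper bounds obey them even with the memory $R_N$ of (6). They are mixing whenever $\alpha>0$ or $r=0$.*

## 6 $I_{\rm pred}$ as a measure of memory

### 6.1 Compression of the past

That $I_{\rm pred}$ is only a lower bound on memory is well known. For exact prediction, the excess is the crypticity of Crutchfield, Ellison and Mahoney (2009). For language models, Chen et al. (2025) turn power-law mutual information into a necessary condition on the size of the state. Bialek, Palmer and Schwab (2020) identify subextensivity and compressibility of mutual information as two separate conditions for learning a distribution. Theorems 1–4 show how far the first condition implies the second, for the past and future of a time series.

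The positive results that we know concern particular classes of models. Bialek, de Ruyter van Steveninck and Tishby (2006) treat finitely many parameters in a saddle point approximation. Hayashi and Tan (2018) prove that about $(K/2)\log N$ bits give an approximately sufficient statistic for regular $K$-parameter families, under a stronger error criterion than ours. Chechik et al. (2005) solve the Gaussian bottleneck. Ngampruetikorn and Schwab (2022) compare its optimum with Gibbs posterior sampling in linear regression, and our first example belongs to their setting. Theorem 1 needs none of these structures and covers power-law growth.

On the negative side, Brown et al. (2021) show that accurate learning can require memorizing irrelevant data. Theorem 2 finds the largest share of the predictive information that can be affected in this way at a given exponent.

### 6.2 Extraction of mutual information

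The observation that mutual information need not be extractable goes back to Gács and Körner (1973). Makarychev et al. (2002) showed that, for many independent copies of a triple, it is extractable when each two of the variables are independent given the third.

Our replicas are the conditional copies introduced by Zhang and Yeung (1998) to prove information inequalities. The method was iterated by Matúš (2007), and a telescoping sum over copies like the one in Lemma 1, for two blocks, appears in Csirmaz (2014). The use of Han's inequality to bound the information in a learner's output by a sum over erased samples is found in Raginsky et al. (2016). Austin (2020) relates dual total correlation to mixtures of product measures. Lemma 1 is a short variation on these ideas.

Similarly, the core of Lemma 2 is Shearer's argument (Chung et al. 1986). Hiding the values of a polynomial among decoys is a cryptographic device (Naor and Pinkas 1999; Juels and Sudan 2006). Mixing processes with power-law information, built from repeated random facts, were constructed by Dębowski (2012). What we believe to be new are the laws relating extraction to the exponent and the overlap, and the proofs of their optimality.

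## 7 Discussion

The division of learning problems into logarithmic and power-law classes has a direct meaning for memory. With independent samples, logarithmic growth guarantees that asymptotically all the predictive information can be isolated, with asymptotically no waste. Power-law growth allows a finite share of it to lie in evidence about questions that have not yet been settled. That share can be as large as $\alpha$, and keeping it can require nearly as much memory as the raw data.

For time series, equal predictive information can hide very different demands on memory. The unknown coin and the process with two announcements, at $\alpha=0$ and $c=1/(2\ln2)$, both have $I_{\rm pred}\sim\frac12\log N$. Their extractable fractions are one and zero.

The overlap that distinguishes them is open to measurement. By (2),
$$I_{\rm both}-I_{\rm pred}=H(X|X^-)-H(X|X^-,Y).$$
This is the number of bits saved in guessing a missing passage when we are shown what follows it as well as what precedes it. If written language has the exponent $1/2$ suggested by Hilberg (1990), then complete overlap would guarantee $\phi\ge\sqrt2-1\approx0.41$, and overlap one half would guarantee $\phi\ge0.11$. We do not know the overlap of language.

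Several questions remain. We have not determined $\Phi(\alpha,r)$ when both $\alpha$ and $r$ lie strictly between zero and one. Nor have we found the worst case for memories smaller than $I_{\rm pred}$ when $\alpha>0$. Our stationary examples use countable alphabets, and we have not proved that the same constants are optimal for binary sequences. Finally, our summaries are computed from the whole segment, with no limit on computation. It would be interesting to know whether the same fractions can be kept by a memory that is updated one observation at a time.
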